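# The Power Ordering of High Dimensional $t$, Sign, and Signed Rank Tests Can Reverse when $p\gg n^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For elliptical data, Feng (2018) ranked three high dimensional location tests by power: the sign test first, the signed rank test second, and the $t$-test last. We determine how far this ranking extends to $n$ observations with $p$ independent and identically distributed symmetric coordinates, as $n,p\to\infty$. Under moment conditions on the norm of an observation, it holds when $p/n^2\to0$. When $p/n^2\to\infty$, every ordering can occur. The signed rank test then beats the sign test for every symmetric coordinate law with a bounded density and a regularly varying tail of index in $(1,2)$. For some of these laws the $t$-test is the best of the three whenever $n\le p^\gamma$ with $\gamma<1/2$. For normal coordinates with rare gross errors, the two efficiencies relative to the signed rank test can approximate any pair of positive numbers.

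## 1. Introduction

Hotelling's $T^2$ test for a mean vector is undefined when the dimension $p$ exceeds the sample size $n$. Bai and Saranadasa (1996) and Chen and Qin (2010) removed the inverse covariance matrix from the statistic, which leads to the high dimensional $t$-test (CQ). Wang, Peng and Li (2015) applied the same construction to spatial signs (SS). Chakraborty and Chaudhuri (2017) and Feng (2018) applied it to the spatial signed ranks (SR) of Möttönen and Oja (1995). SS and SR are intended for heavy tailed data.

Existing power comparisons support this use. Feng (2018) obtained the ordering SS $\ge$ SR $\ge$ CQ for elliptical distributions, with no upper bound on $p$. His simulations showed the same ordering in the factor model with independent components. Chakraborty and Chaudhuri (2017) proved that the three limiting powers coincide for stationary $\rho$-mixing coordinates with finite fourth moments. They also showed that SS and SR beat CQ when such a vector is multiplied by a random scale. These results do not cover independent components whose tails are heavy enough to make the norm of an observation fluctuate. For regularly varying components, Jiang and Pham (2025) proved that the sign statistic is asymptotically normal under the null hypothesis when $p=o(n^2)$. We know of no comparison of the three powers in that setting.

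We show that the ordering extends to the factor model when $p/n^2\to0$, under conditions (C1)–(C3) below and a second moment condition for CQ. Our main contribution is that the restriction on $p$ cannot be removed, even with identity scatter and i.i.d. symmetric coordinates.

- Suppose the coordinates have a bounded density and a regularly varying tail of index $\nu\in(1,2)$. Then SS beats SR when $p/n^2\to0$, and SR beats SS when $p/n^2\to\infty$. In the second regime we find sharp lower bounds for the efficiencies of SS and SR relative to CQ. Both bounds are less than one. Thus the $t$-test can beat both robust tests at a fixed distribution with infinite variance.
- Suppose a bounded expected number of coordinates in each normal observation carry gross errors. When $p/n^2\to\infty$, all six orderings occur, with arbitrarily large efficiency ratios.

The reason for the threshold is as follows. SS and SR discount observations with a large norm. With independent components, a large norm is caused by a few extreme coordinates. Their size fully affects the variability of the statistic only if two observations are extreme in the same coordinate, and the number of such coincidences is of order $n^2/p$. When there are none, the weights respond to features of the data that matter less, or not at all. For a single series, a related asymptotic independence between sums of products and sums of squares was found by Davis and Resnick (1986).

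## 2. High dimensional tests in the factor model

Let $X_i=\theta+\Sigma^{1/2}Z_i$, $i=1,\dots,n$, where $Z_i=(Z_{i1},\dots,Z_{ip})^T$ are i.i.d. All limits are taken as $n\to\infty$ and $p=p_n\to\infty$. We test $H_0:\theta=0$ against $H_1:\theta\ne0$. Write $U(x)=x/\|x\|$, $U(0)=0$, $m=n(n-1)/2$ and $P_n^4=n!/(n-4)!$. The statistics are

$$
T_{CQ}=\frac1m\sum_{i<j}X_i^TX_j,\qquad T_{SS}=\frac1m\sum_{i<j}U(X_i)^TU(X_j),
$$

$$
T_{SR}=\frac1{P_n^4}\sum^{*}U(X_i+X_j)^TU(X_k+X_l),
$$

where the starred sum is over distinct indexes. Each test rejects when its statistic exceeds its exact upper $\alpha$ null quantile. Its power is denoted by $\beta_\bullet$, where $\bullet$ stands for CQ, SS or SR. Proposition 1 gives a calibration that does not require knowledge of the null law.

We use the following conditions.

**(C1)** $\Sigma$ has unit diagonal, and its eigenvalues are bounded away from $0$ and $\infty$.

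**(C2)** The law of $Z_1$ is invariant under permutations and sign changes of the coordinates.

**(C3)** For some $b=b(n)>0$, $\|Z_1\|/b$ converges in distribution to a random variable $R$ with $0<R<\infty$. Moreover, $b^2E\|Z_1\|^{-2}$ and $b^2E\|Z_1+Z_2\|^{-2}$ are bounded.

Condition (C2) covers i.i.d. symmetric components as well as spherical vectors. To each test we attach a radial weight,

$$
\phi_{CQ}(r)=1,\qquad \phi_{SS}(r)=r^{-1},\qquad \phi_{SR}(r)=E(r^2+R^2)^{-1/2}.
$$

Inside an expectation, $\phi_\bullet$ means $\phi_\bullet(R)$. Let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal distribution function $\Phi$.

**Theorem 1.** *Assume (C1)–(C3) and $p/n^2\to0$. For CQ, assume also that $\|Z_1\|^2/b^2$ is uniformly integrable. Put*

$$
\delta_\bullet=e_\bullet\frac{np\,\theta^T\theta}{b^2\sqrt{2\operatorname{tr}(\Sigma^2)}},\qquad e_\bullet=\frac{(E\phi_\bullet)^2}{E(R^2\phi_\bullet^2)}.
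$$

*If $\delta_\bullet$ is bounded, then $\beta_\bullet=\Phi(-z_\alpha+\delta_\bullet)+o(1)$.*

In the efficiency formula of Feng (2018), $E(R^2\phi_{SR}^2)$ is replaced by $1/2$. By Jensen's inequality, $1/2$ is an upper bound, attained only for constant $R$. The correction does not affect the ordering.

Next consider a fixed heavy tailed law.

**(C4)** $\Sigma=I_p$, and the $Z_{ik}$ are i.i.d. from a fixed symmetric law with a bounded density. The tail $\bar F(t)=P(|Z_{11}|>t)$ is regularly varying with index $-\nu$, where $1<\nu<2$.

Student's $t_\nu$ distribution is an example. Choose $b_t$ with $t\bar F(b_t)=1$. We show in the Appendix that (C4) implies (C3) with $b=b_p$ and with $R^2$ positive $(\nu/2)$-stable. Put $N=mp$ and

$$
J(x,M)=\nu\int_{x/M}^{M}\bar F(t)\bar F(x/t)\frac{dt}t,\qquad 0<x<M^2.
$$

This function decreases continuously and strictly from $\infty$ to $0$ in $x$. Let $x(M)$ solve $NJ(x,M)=1$, and put $x_0=x(b_{np})$ and $x_1=x(b_p)$. Let $W$ be the symmetric stable variable with

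$$
Ee^{\mathrm itW}=\exp\Big\{-\int_0^\infty(1-\cos ty)\,\nu y^{-\nu-1}dy\Big\}.
$$

Denote its distribution function by $G$ and its upper $\alpha$ quantile by $w_\alpha$.

**Theorem 2.** *Assume (C4) and $p/n^2\to\infty$. Put $\delta_{CQ}=m\theta^T\theta/x_0$ and, for SS and SR,*

$$
\delta_\bullet=\kappa_\bullet\frac{m\,\theta^T\theta}{x_1},\qquad \kappa_\bullet=\frac{(E\phi_\bullet)^2}{(E\phi_\bullet^\nu)^{2/\nu}}.
$$

*If $\delta_\bullet$ is bounded, then $\beta_\bullet=G(-w_\alpha+\delta_\bullet)+o(1)$. The statement for CQ needs no condition on $p/n^2$.*

Our last model is a sparse form of cellwise contamination (Alqallaf et al., 2009).

**(C5)** $\Sigma=I_p$ and $Z_{ik}=(d/p)^{1/2}Y_{ik}+\xi_{ik}$, where all these variables are independent and $Y_{ik}\sim N(0,1)$. For $l=1,2,3$, the error $\xi_{ik}$ is drawn uniformly from $\{\pm\sqrt{c_l}\}$ with probability $\lambda_l/p$; otherwise it is zero. The constants $d,c_l,\lambda_l$ are fixed and positive.

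Here (C3) holds with $b=1$ and $R^2=d+\sum_lc_lN_l$, where the $N_l$ are independent Poisson variables with means $\lambda_l$. All moments of $\|Z_1\|$ are bounded.

**Theorem 3.** *Assume (C5) and $p/n^2\to\infty$. Put*

$$
\delta_\bullet=\tilde e_\bullet\frac{n\sqrt p\,\theta^T\theta}{\sqrt{2d}},\qquad 
\tilde e_\bullet=\frac{(E\phi_\bullet)^2}{\big[E(\phi_\bullet^2)\,E\{(2R^2-d)\phi_\bullet^2\}\big]^{1/2}}. \tag{1}
$$

*If $\delta_\bullet$ is bounded, then $\beta_\bullet=\Phi(-z_\alpha+\delta_\bullet)+o(1)$.*

The tests can be calibrated by sign flipping. Fix $L$ such that $r=\alpha(L+1)$ is an integer. Recompute the statistic $L$ times, each time multiplying the $X_i$ by fresh independent random signs. Reject if the observed value exceeds the $r$th largest recomputed value. Under (C2), this test has level at most $\alpha$.

**Proposition 1.** *For the sign flip tests, Theorems 1–3 hold with the same $\delta_\bullet$, but with $\Phi(-z_\alpha+\delta)$ or $G(-w_\alpha+\delta)$ replaced by a continuous, strictly increasing function of $\delta$. Within each theorem this function is the same for the three tests.*

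## 3. Power comparison

Following Feng (2018), we define the asymptotic relative efficiency (ARE) as a ratio of noncentralities, for example $\mathrm{ARE}(SS,SR)=\delta_{SS}/\delta_{SR}$. It does not depend on $\theta$. When the two limit laws agree, it is the inverse ratio of the values of $\theta^T\theta$ needed for equal power. By Proposition 1, it is the same for both calibrations.

First let $p/n^2\to0$. The weight $\phi=\phi_{SR}$ is strictly decreasing, while $r\phi(r)$ is strictly increasing. Chebyshev's association inequality therefore gives

$$
E\phi\le E(R\phi)E(R^{-1})\le\{E(R^2\phi^2)\}^{1/2}E(R^{-1}),
$$

$$
E(R^2\phi^2)\le E(R^2\phi)E\phi\le E(R^2)(E\phi)^2.
$$

Under the conditions of Theorem 1 we thus have

$$
e_{SS}\ge e_{SR}\ge e_{CQ}, \tag{2}
$$

with strict inequalities unless $R$ is constant. This extends the elliptical ordering to the factor model. The next theorem shows that, for a fixed heavy tailed law, the ordering changes at $p\asymp n^2$.

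**Theorem 4.** *Assume (C4).*

*(a) If $p/n^2\to0$, then $\mathrm{ARE}(SS,SR)=e_{SS}/e_{SR}>1$ and $\mathrm{ARE}(SR,CQ)\to\infty$.*

*(b) If $p/n^2\to\infty$, then*

$$
\mathrm{ARE}(SS,SR)=\kappa_{SS}/\kappa_{SR}<1,\quad \mathrm{ARE}(SS,CQ)=\kappa_{SS}\rho_n,\quad \mathrm{ARE}(SR,CQ)=\kappa_{SR}\rho_n,
$$

*where $\rho_n=x_0/x_1\ge1$. The constants depend only on $\nu$ and satisfy*

$$
\frac4\pi\,\Gamma(1+1/\nu)^2\,\Gamma(1+\nu/2)^{2/\nu}=\kappa_{SS}<\kappa_{SR}<1.
$$

*(c) If $p/n^2\to\infty$ and $\bar F(t)\sim ct^{-\nu}$, then $\rho_n\sim\{\log p/\log(p/n^2)\}^{1/\nu}$.*

*(d) If $\limsup\log n/\log p<1/2$ and $\bar F(t)\sim ct^{-\nu}\exp(\sqrt{\log t})$, then $\rho_n\to1$.*

By (b), $\kappa_{SS}$ and $\kappa_{SR}$ are lower bounds for the efficiencies relative to CQ when $p/n^2\to\infty$. By (d), they are sharp. For the single law in (d), the strict ordering is SS, SR, CQ if $n\ge p^{1/2+\epsilon}$, and it is CQ, SR, SS if $n\le p^{1/2-\epsilon}$.

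For Student's distribution, part (c) gives the four phases in Table 1. The boundaries are $\gamma_\bullet=(1-\kappa_\bullet^\nu)/2$, so that $0<\gamma_{SR}<\gamma_{SS}<1/2$. For $\nu=1.5$ we have $\kappa_{SS}\approx0.927$ and $\gamma_{SS}\approx0.054$. The signed rank test is the best of the three for $\gamma_{SR}<\gamma<1/2$.

**Table 1.** Orderings for i.i.d. $t_\nu$ coordinates, $1<\nu<2$, when $\log n/\log p\to\gamma$.

| Range of $\gamma$ | Best | Second | Worst |
|---|---|---|---|
| $0\le\gamma<\gamma_{SR}$ | CQ | SR | SS |
| $\gamma_{SR}<\gamma<\gamma_{SS}$ | SR | CQ | SS |
| $\gamma_{SS}<\gamma<1/2$ | SR | SS | CQ |
| $\gamma>1/2$ | SS | SR | CQ |

With rare gross errors, the ordering does not survive even up to a constant factor.

**Theorem 5.** *Assume (C5) and $p/n^2\to\infty$. As $d,c_l,\lambda_l$ vary, the pair $\big(\mathrm{ARE}(SS,SR),\mathrm{ARE}(CQ,SR)\big)$ ranges over a dense subset of $(0,\infty)^2$. In particular, each of the six orderings occurs with both successive efficiency ratios arbitrarily large.*

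Every model (C5) satisfies the moment conditions of Theorem 1, so it obeys (2) when $p/n^2\to0$. Theorem 3 holds along every sequence with $p/n^2\to\infty$. Hence any strict ordering that it yields already holds, for large $n$, when $p=Cn^2$ with a large constant $C$. The condition $p=o(n^2)$ for (2) therefore cannot be relaxed to $p=O(n^2)$.

## 4. Discussion

When $p\gg n^2$, heavy tails alone do not justify preferring the sign test. It matters whether a large observation is large in all coordinates or in only a few. Second moments do not reveal the difference. Under (C5), the null variances of the quadratic forms that approximate the statistics have the same expression in both regimes. When $p\gg n^2$, however, part of each variance comes from an event of vanishing probability.

Our results are asymptotic. Because of the logarithms in Theorem 4(c), the boundaries in Table 1 should not be read as finite sample rules. We have not treated a finite positive limit of $p/n^2$, tail indexes $\nu\le1$, or asymmetric coordinates.

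## 5. Appendix: Theorem Proofs

The letter $C$ denotes constants that do not depend on $n$. Put $A=\Sigma^{1/2}$ and $R_i=\|Z_i\|/b$. For a weight $\phi$, define

$$
V_i=\phi(R_i)Z_i,\qquad Q=\sum_{i<j}V_i^T\Sigma V_j .
$$

For SS and SR we have $\|V_i\|\le b$. We use two consequences of the invariance in (C2). Given the absolute values of the coordinates, their signs are independent and symmetric. Also, an invariant square integrable vector $Y$ has mean zero and covariance matrix $p^{-1}E\|Y\|^2I_p$.

**Lemma 1.** *Assume (C1)–(C3) with $b=1$. Let $T$ be $T_{SS}$ or $T_{SR}/4$, with corresponding weight $\phi$. Suppose that $s=s_n$ satisfies $n/p=o(s)$, $s=o(n^2)$, $n^2\theta^T\theta=O(s)$ and $Q=O_p(s)$. Then*

$$
mT=Q+m(E\phi)^2\theta^T\theta+o_p(s).
$$

*Proof.* Consider SR. For centered, square integrable, symmetric vector kernels $f,h$ of two observations, put $B(f,h)=(P_n^4)^{-1}\sum^*f_{ij}^Th_{kl}$. Two summands that share at most one index are uncorrelated, because one of their centered factors is independent of the other three. Hence

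$$
EB(f,h)^2\le Cn^{-2}E(f_{12}^Th_{34})^2\le Cn^{-2}\|\operatorname{cov}(f_{12})\|_{\rm op}E\|h_{12}\|^2. \tag{3}
$$

Define

$$
a_{ij}=(R_i^2+R_j^2)^{-1/2},\qquad u_{ij}=U\{A(Z_i+Z_j)\},\qquad f_{ij}=a_{ij}A(Z_i+Z_j),
$$

and let $v=U(Z_1+Z_2)$. Both $u_{12}$ and $f_{12}$ are centered, and both are bounded scalar multiples of $Av$. Their covariance matrices therefore have norm $O(1/p)$. Since $\Sigma=(\sigma_{kl})$ has unit diagonal,

$$
E\|u_{12}-Av\|^2\le E(v^T\Sigma v-1)^2=2\sum_{k\ne l}\sigma_{kl}^2E(v_k^2v_l^2)\le\frac{2\operatorname{tr}(\Sigma^2)}{p(p-1)}.
$$

Moreover, $\|Av-f_{12}\|\le C\big|1-a_{12}^2\|Z_1+Z_2\|^2\big|\le C|U(Z_1)^TU(Z_2)|$, which has mean square $O(1/p)$. Thus $E\|u_{12}-f_{12}\|^2=O(1/p)$, and (3) gives

$$
m\{B(u,u)-B(f,f)\}=mB(u+f,u-f)=O_p(n/p)=o_p(s). \tag{4}
$$

*The shift.* For $w\ne0$ and any $y$, we have $\|U(w+y)-U(w)\|\le2\|y\|/\|w\|$ and

$$
\Big\|U(w+y)-U(w)-\frac{\{I_p-U(w)U(w)^T\}y}{\|w\|}\Big\|\le C\frac{\|y\|^2}{\|w\|^2}.
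$$

The second bound is Taylor's theorem if $\|y\|\le\|w\|/2$, and follows from the first otherwise.

Take $w=A(Z_1+Z_2)$ and $y=2\theta$, noting that $\|\theta\|\to0$. By invariance, $E(\|w\|^{-1}u_{12}u_{12}^T)$ has norm $O(1/p)$. Also, $\|w\|^{-1}=a_{12}/\|f_{12}\|$ is bounded in $L^2$, and $\|f_{12}\|\to1$ in probability. Hence $E\|w\|^{-1}\to E\phi$, and

$$
\mu:=EU(X_1+X_2)=2(E\phi)\theta+o(\|\theta\|).
$$

The kernel $h_{ij}=U(X_i+X_j)-u_{ij}-\mu$ is centered, and $E\|h_{12}\|^2=O(\theta^T\theta)$. With bars denoting averages over pairs,

$$
T_{SR}=\mu^T\mu+B(u,u)+2\mu^T(\bar u+\bar h)+2B(u,h)+B(h,h).
$$

After multiplication by $m$, the last three terms have $L^2$ norms

$$
O\{(ns/p)^{1/2}+sn^{-1/2}\},\qquad O\{(s/p)^{1/2}\},\qquad O(s/n).
$$

All three are $o(s)$.

*The weights.* Expanding the inner products gives

$$
\frac m4B(f,f)=\sum_{i<k}w_{ik}Z_i^T\Sigma Z_k,\qquad w_{ik}=\frac1{(n-2)(n-3)}\sum_{j\ne l,\ j,l\notin\{i,k\}}a_{ij}a_{kl}.
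$$

Let $\psi_r(t)=(r^2+t^2)^{-1/2}/\phi(r)$, so that $E\psi_r(R)=1$. Since $(1+r)\phi(r)$ is bounded away from zero, $\psi_r(t)\le C(1+1/t)$. Also $|\psi_r'(t)|\le\psi_r(t)/t$. The family $\{\psi_r\}$ is thus equicontinuous on compact subsets of $(0,\infty)$, and its envelope is uniformly integrable by (C3). Therefore

$$
\sup_r\Big|n^{-1}\sum_j\psi_r(R_j)-1\Big|=o_p(1).
$$

The index pairs omitted from $w_{ik}/\{\phi(R_i)\phi(R_k)\}$ contribute at most $Cn^{-2}\max_j(1+R_j^{-1})\sum_l(1+R_l^{-1})=O_p(n^{-1/2})$. Consequently $w_{ik}=(1+\eta_{ik})\phi(R_i)\phi(R_k)$ with $\max|\eta_{ik}|=o_p(1)$.

Now condition on all the $|Z_{ik}|$. The $\eta_{ik}$ become constants, and the $V_i^T\Sigma V_k$, $i<k$, become orthogonal centered quadratic forms in independent signs. Let $D$ be the conditional variance of $Q$. Bonami's lemma (O'Donnell, 2014, Section 9.1) bounds the conditional fourth moment of $Q$ by $81D^2$. By the Paley–Zygmund inequality, $Q^2\ge D/2$ with conditional probability at least $1/324$. Hence $Q=O_p(s)$ implies $D=O_p(s^2)$.

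The difference $mB(f,f)/4-Q$ has conditional mean zero and conditional variance at most $D\max\eta_{ik}^2=o_p(s^2)$. Together with (4), this proves the lemma for SR.

For SS, use $u_i=U(AZ_i)$, $f_i=AU(Z_i)$, $\mu=EU(X_1)$ and $B(f,h)=(2m)^{-1}\sum_{i\ne j}f_i^Th_j$. The estimates up to the end of the shift step are unchanged, except that $\mu=(E\phi)\theta+o(\|\theta\|)$. In this case $mB(f,f)=Q$ exactly. $\square$

For CQ we have the identity

$$
mT_{CQ}=Q+m\theta^T\theta+(n-1)\sum_i\theta^TAZ_i. \tag{5}
$$

If $E\|Z_1\|^2$ is bounded and $n^2\theta^T\theta=O(s)$, the last term has variance $O(ns/p)$. It is then $o_p(s)$ when $n/p=o(s)$.

We also use the following case of de Jong (1987, Proposition 3.2).

**Lemma 2.** *Let $H_{ij}$ be a symmetric kernel of i.i.d. observations, depending on $n$, whose conditional mean given either argument is zero. Put $\sigma^2=EH_{12}^2$. If*

$$
E(H_{12}H_{23}H_{34}H_{41})+n^{-1}E(H_{12}^2H_{13}^2)+n^{-2}EH_{12}^4=o(\sigma^4),
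$$

*then $\sum_{i<j}H_{ij}/(\sigma\sqrt m)\to N(0,1)$ in distribution.*

Under (C4), fix $\nu'\in(\nu,2)$. Potter's bounds (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6) and the monotonicity of $\bar F$ give, for $0<c\le1$,

$$
\bar F(ct)\le Cc^{-\nu'}\bar F(t)\quad(t>0),\qquad \bar F(ct)\ge C^{-1}c^{-1}\bar F(t)\quad(ct\ge1). \tag{6}
$$

The next lemma supplies the stable limits. Its last step is a Poisson approximation of the kind used by Silverman and Brown (1978).

**Lemma 3.** *Let $\bar F$ be as in (C4). Suppose that $M=M_n\to\infty$, $N\bar F(M)^2\to0$ and $\liminf np\bar F(M)>0$. Put $x=x(M)$ and $g(t)=\bar F(t)\bar F(x/t)$.*

*(a) We have $x/M\to\infty$ and $M^2/x\to\infty$. For fixed $K\ge1$ and $y>0$,*

$$
\sup_{x/(KM)\le t\le KM}Ng(t)\to0,\qquad NJ(yx,KM)\to y^{-\nu},\qquad N\bar F(M)^2\frac{M^2}x\to0. \tag{7}
$$

*(b) Let $V_1,\dots,V_n$ be any i.i.d. vectors with the invariance in (C2), and put $\zeta_k=|V_{1k}|$. Suppose that $\zeta_k\le M$ and, for all $t,t'>0$,*

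$$
P(\zeta_1>t)\le C\bar F(t),\qquad P(\zeta_1>t,\zeta_2>t')\le C\bar F(t)\bar F(t'). \tag{8}
$$

*Suppose also that $P(\zeta_1>t)/\bar F(t)\to\omega>0$ whenever $t\to\infty$ and $t/M\to0$. Then $x^{-1}\sum_{i<j}V_i^TV_j\to\omega^{2/\nu}W$ in distribution.*

*Proof.* (a) For fixed $K>1$ and large $n$,

$$
NJ(M^2/K,M)\le\nu N\bar F(M/K)^2\log K\to0,\qquad NJ(KM,M)\ge\nu N\bar F(M)\bar F(2K)\log2\to\infty.
$$

Hence $M^2/x\to\infty$ and $x/M\to\infty$.

By the uniform convergence theorem for regularly varying functions, $g(ct)/g(t)\to1$ uniformly in $t\in[x/M,M]$ and in $c$ in compact subsets of $(0,\infty)$. The logarithmic length of $[x/M,M]$ tends to infinity, while $\nu\int g(t)\,dt/t=1/N$ over this interval. This proves the first limit in (7).

For the second limit, note that $\bar F(yx/t)\sim y^{-\nu}\bar F(x/t)$, and that the range of integration changes by a bounded logarithmic length. The third limit follows from $Ng(M)\to0$ and the second bound in (6).

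(b) *Tails of products.* Let $\zeta,\zeta'$ be independent copies of $\zeta_1$. We claim that

$$
NP(\zeta\zeta'>yx)\to\omega^2y^{-\nu}\quad(y>0), \tag{9}
$$

$$
NP(\zeta\zeta'>yx)\le Cy^{-\nu'}\{1+\log(1/y)\}\quad(0<y\le1). \tag{10}
$$

Fix $q>1$ and split the range of $\zeta$ into cells $(t,qt]$, where $t$ is a power of $q$. Only cells with $yx/(qM)<t<M$ contribute. Each contribution lies between

$$
P(t<\zeta\le qt)P(\zeta'>yx/t)\quad\text{and}\quad P(t<\zeta\le qt)P\{\zeta'>yx/(qt)\}.
$$

For fixed $y$, it is $O(g(t))=o(1/N)$. We may therefore discard the cells with $t\notin[K_nx/M,M/K_n]$, if $K_n\to\infty$ slowly enough.

On the remaining cells, the lower bound is uniformly asymptotic to $\omega^2y^{-\nu}(1-q^{-\nu})g(t)$, and the upper bound to $q^\nu$ times this. Summing over these cells, $\nu\log q\sum g(t)\sim1/N$. Letting $q\downarrow1$ proves (9).

For (10), take $q=2$. Each cell contributes at most $C\bar F(t)\bar F\{yx/(2t)\}$. If $t\ge x/M$, this is at most $Cy^{-\nu'}g(t)$ by (6), and these $g(t)$ sum to $O(1/N)$. If $t<x/M$, applying (6) to both factors gives the bound $Cy^{-\nu'}g(M)$. There are $O\{1+\log(1/y)\}$ cells of the second kind. This proves (10).

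*Small terms.* Index the $N$ triples $a=(i,j,k)$ with $i<j$, and put $\chi_a=V_{ik}V_{jk}/x$. Distinct triples carry distinct products of signs. Hence the variables $\chi_aI(|\chi_a|\le\epsilon)$ are centered and orthogonal. By (10), the variance of their sum is at most

$$
C\int_0^\epsilon y^{1-\nu'}\{1+\log(1/y)\}\,dy,
$$

which tends to zero with $\epsilon$, uniformly in $n$.

*Large terms.* Fix $\epsilon>0$, and let $E_a=\{|\chi_a|>\epsilon\}$. Write $a\sim a'$ if the two triples are distinct and involve a common observation. There are $O(N^2/n)$ such pairs, and $P(E_a)=O(1/N)$. We show that

$$
\sum_{a\sim a'}\{P(E_a\cap E_{a'})+P(E_a)P(E_{a'})\}\to0. \tag{11}
$$

The products sum to $O(1/n)$.

Suppose first that $a$ and $a'$ use the same coordinate. Then $a'$ involves one new observation, whose entry must exceed $\epsilon x/M$ in absolute value. Each $a$ has at most $2n$ such neighbours. Their total contribution is

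$$
O\{n\bar F(x/M)\}=O\{ng(M)/\bar F(M)\}=o\big(1/\{np\bar F(M)\}\big)=o(1).
$$

Suppose next that the coordinates differ. Condition on all observations but one and apply (8). This replaces the relevant absolute entries of that observation by independent copies of $\min(|Z_{11}|,M)$, at the cost of a constant factor. Do this for each of the at most three observations involved. The variable $\min(|Z_{11}|,M)$ satisfies (9) with $\omega=1$, so $P(E_a\cap E_{a'})=O(N^{-2})$. This proves (11).

Fix $t$ and put $\Delta_a=\exp\{\mathrm it\chi_aI(E_a)\}-1$. Then $|\Delta_a|\le2I(E_a)$ and $|1+\Delta_a|=1$. Order the triples. Deleting the neighbours of $a$ from $\prod_{a'<a}(1+\Delta_{a'})$ changes this product by at most $\sum_{a'\sim a}|\Delta_{a'}|$, and makes it independent of $\Delta_a$. Telescoping gives

$$
\Big|E\prod_a(1+\Delta_a)-\prod_a(1+E\Delta_a)\Big|\le\sum_{a\sim a'}\big(E|\Delta_a\Delta_{a'}|+E|\Delta_a|\,E|\Delta_{a'}|\big)\to0.
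$$

By (9) and symmetry,

$$
NE\Delta_a\to-\omega^2\int_\epsilon^\infty(1-\cos ty)\,\nu y^{-\nu-1}dy.
$$

Letting $\epsilon\downarrow0$ completes the proof. $\square$

In Theorems 1–3, the limiting null distribution function is continuous and strictly increasing, so the standardized null quantiles converge. It therefore suffices to show that each standardized statistic equals $\delta_\bullet$ plus a term with the stated null limit.

### 5.1. Proof of Theorem 1

Rescale so that $b=1$. For SS and SR, put $H_{ij}=V_i^T\Sigma V_j$ and $\tau_n=E\|V_1\|^2$. Then $\tau_n\to E(R^2\phi^2)$ and

$$
\sigma^2=\tau_n^2\operatorname{tr}(\Sigma^2)/p^2\asymp1/p.
$$

Since $\|V_i\|\le1$, we have $|H_{12}|\le C$ and $E(H_{12}^2\mid V_1)\le C/p$. Thus

$$
EH_{12}^4=O(p^{-1}),\qquad E(H_{12}^2H_{13}^2)=O(p^{-2}),\qquad E(H_{12}H_{23}H_{34}H_{41})=\frac{\tau_n^4\operatorname{tr}(\Sigma^4)}{p^4}=O(p^{-3}).
$$

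Lemma 2 applies because $p/n^2\to0$. Lemma 1 with $s=n/\sqrt p$ then gives the result.

For CQ, the same central limit theorem applies to $Z_iI(R_i\le K)$. The part of $Q$ removed by this truncation has variance

$$
m\operatorname{tr}(\Sigma^2)p^{-2}\big[(ER_1^2)^2-\{ER_1^2I(R_1\le K)\}^2\big].
$$

By uniform integrability, this is an arbitrarily small multiple of $s^2$ for large $K$. Identity (5) finishes the proof. $\square$

### 5.2. Proof of Theorem 2

*Condition (C3).* Take $b=b_p$. The stable limit theorem for the $Z_{1k}^2$ gives $R_1\to R$ in distribution, where $Ee^{-tR^2}=\exp\{-\Gamma(1-\nu/2)t^{\nu/2}\}$. Let $R'=b^{-1}(\sum_{k\ge3}Z_{1k}^2)^{1/2}$, which has the same limit. For $1\le t\le b^2$, (6) gives

$$
Ee^{-tR'^2}\le\exp\{-(p-2)(1-e^{-1})\bar F(b/\sqrt t)\}\le\exp(-\sqrt t/C).
$$

For $u\ge1$, the bounded density gives $Ee^{-uZ_{11}^2}\le\min(\varrho,Cu^{-1/2})$ with $\varrho<1$. Hence, for $t>b^2$,

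$$
Ee^{-tR'^2}\le C\varrho^{p-8}b^6t^{-3}\le Ct^{-3}.
$$

It follows that $ER'^{-4}=\int_0^\infty tEe^{-tR'^2}dt$ is bounded. The same argument applies to $Z_1+Z_2$, whose coordinates have a bounded density and a tail at least $\bar F/2$. This proves (C3).

*SS and SR.* We apply Lemma 3 with $M=b$. Here $N\bar F(b)^2=m/p\to0$ and $np\bar F(b)=n$. We have

$$
\zeta_k=\phi(R_1)|Z_{1k}|\le b,\qquad \phi(R_1)\le\phi(R')\le1/R'.
$$

Since $R'$ is independent of $(Z_{11},Z_{12})$, (8) follows from (6) and the bound on $ER'^{-4}$. The same facts justify passing to the limit in

$$
\frac{P\{\phi(R')|Z_{11}|>t\}}{\bar F(t)}=E\frac{\bar F\{t/\phi(R')\}}{\bar F(t)}\to E\phi^\nu\qquad(t\to\infty).
$$

This gives the upper limit required for $P(\zeta_1>t)/\bar F(t)$.

For the lower limit, suppose that $\max(|Z_{11}|,|Z_{12}|)\le\eta bR'$. Since $r\phi(r)$ is nondecreasing, $\phi(R_1)\ge(1+2\eta^2)^{-1/2}\phi(R')$. The complementary event has probability $O\{\bar F(b)\}$, which is $o\{\bar F(t)\}$ when $t\to\infty$ and $t/b\to0$. Letting $\eta\downarrow0$ shows that $\omega=E\phi^\nu$. Therefore

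$$
Q/x_1\to(E\phi^\nu)^{2/\nu}W\quad\text{in distribution}.
$$

Now divide the data by $b$ and apply Lemma 1 with $s=x_1/b^2$. Lemma 3(a) gives $s\to0$ and $n^2/p=o(s)$, so the conditions on $s$ hold. This yields the stated power.

*CQ.* Fix $K\ge1$, put $M=Kb_{np}$, and replace $Z_{ik}$ by $Z_{ik}I(|Z_{ik}|\le M)$. The data change with probability at most $K^{-\nu}+o(1)$. Lemma 3 applies with $\omega=1$, because $N\bar F(M)^2\asymp1/p$ and $np\bar F(M)\to K^{-\nu}$. No condition on $p/n^2$ is used here.

By (7), $x(M)\sim x_0$ and $M^2/x_0=o(p)$. By (6), $E\{Z_{11}^2I(|Z_{11}|\le M)\}\le CM^2\bar F(M)$. The last term of (5), computed from the truncated data, thus has variance at most

$$
Cn^3\theta^T\theta\,M^2\bar F(M)=O(x_0M^2/p)=o(x_0^2).
$$

Letting $K\to\infty$ gives $mT_{CQ}/x_0-\delta_{CQ}\to W$ in distribution. $\square$

### 5.3. Proof of Theorem 3

Given the $\xi_{ik}$, both $p\|Z_1\|^2/d$ and $p\|Z_1+Z_2\|^2/(2d)$ are noncentral $\chi_p^2$ variables, so they are stochastically larger than a central one. Every negative moment of these norms is therefore bounded for large $p$. The law of large numbers and the Poisson limit theorem give the stated $R$, and (C3) follows. For all three weights, $\phi(R_1)$ and $\|V_1\|$ have bounded moments of every order.

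Write $V_i=V_i'+V_i''$, where $V_i'$ retains the coordinates with $\xi_{ik}=0$. Two observations have a gross error in the same coordinate with probability $O(n^2/p)=o(1)$. Outside this event,

$$
Q=\sum_{i<j}H_{ij},\qquad H_{ij}=V_i'^TV_j+V_i''^TV_j'.
$$

This kernel is symmetric and has conditional mean zero. The covariance matrix of $(V_1',V_1'')$ is $p^{-1}\operatorname{diag}(\tau_n'I_p,\tau_n''I_p)$, where

$$
\tau_n'\to dE\phi^2,\qquad \tau_n''\to E\{(R^2-d)\phi^2\}.
$$

Hence

$$
p\sigma^2=\tau_n'^2+2\tau_n'\tau_n''\to d\,E(\phi^2)\,E\{(2R^2-d)\phi^2\}.
$$

The expectation $E(H_{12}H_{23}H_{34}H_{41})$ is the trace of the fourth power of a $2p\times2p$ matrix of norm $O(1/p)$, so it is $O(p^{-3})$. For a fixed vector $v$, averaging over signs gives

$$
E(V_1'^Tv)^4\le3E\Big(\sum_kV_{1k}'^2v_k^2\Big)^2\le3\|v\|^4EV_{11}'^4\le C\|v\|^4p^{-2}.
$$

Thus $EH_{12}^4=O(p^{-2})$, and by the Cauchy–Schwarz inequality $E(H_{12}^2H_{13}^2)=O(p^{-2})$. Lemma 2 applies. Lemma 1 and (5), with $s=n/\sqrt p$, give (1). $\square$

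### 5.4. Proof of Proposition 1

Let $\varepsilon_i^{(l)}$, $1\le l\le L$, be the random signs, and put $\varepsilon_i^{(0)}=1$. A flipped observation is $\varepsilon_i\theta+A(\varepsilon_iZ_i)$, where $\varepsilon_iZ_i$ is independent of $\varepsilon_i$ and distributed as $Z_i$. The proof of Lemma 1 applies to these observations with $\mu=0$. In (5), the drift becomes $\theta^T\theta\sum_{i<j}\varepsilon_i\varepsilon_j=O_p(n\theta^T\theta)$, and the variance of the linear term does not increase. Each flipped statistic is therefore equivalent to

$$
Q^{(l)}=\sum_{i<j}\varepsilon_i^{(l)}\varepsilon_j^{(l)}V_i^T\Sigma V_j,
$$

with no drift.

A linear combination $\sum_{l=0}^Lt_lQ^{(l)}$ multiplies the $(i,j)$ term of $Q$ by $c_{ij}=\sum_lt_l\varepsilon_i^{(l)}\varepsilon_j^{(l)}$. These multipliers are bounded and independent of the $V_i$. In Theorems 1 and 3, Lemma 2 applies to $c_{ij}H_{ij}$. Since $Ec_{12}^2=\sum t_l^2$, the standardized $Q^{(l)}$ converge jointly to independent standard normal variables.

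In Theorem 2, repeat the last two steps of the proof of Lemma 3(b) with $\Delta_a=\exp\{\mathrm ic_{ij}\chi_aI(E_a)\}-1$. The bounds and the independence structure are unchanged, and the limit is multiplied by $(E|c_{12}|^\nu)^{1/\nu}$. The joint standardized limit is thus

$$
2^{-L/\nu}\sum_{\eta\in\{\pm1\}^L}(1,\eta)\,W_\eta,
$$

where the $W_\eta$ are independent copies of $W$. The vectors $(1,\eta)$ span $\mathbb R^{L+1}$.

In both cases the joint limit has a positive density and is the same for the three tests. The limiting power is the probability that its initial coordinate plus $\delta$ exceeds the $r$th largest of the other coordinates. This is continuous and strictly increasing in $\delta$. $\square$

### 5.5. Proof of Theorem 4

(a) Since $R$ is not constant, the first statement follows from the proof of (2). By (7) with $M=b_{np}$ and $t=\sqrt{x_0}$,

$$
\bar F(\sqrt{x_0})=o(N^{-1/2})=o(\sqrt p/n)\,\bar F(b_p).
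$$

Hence $\sqrt{x_0}>b_p$ eventually, and (6) gives $\bar F(b_p)\le C(x_0/b_p^2)\bar F(\sqrt{x_0})$. Therefore $\delta_{SR}/\delta_{CQ}\asymp x_0\sqrt p/(nb_p^2)\to\infty$.

(b) The expressions for the AREs follow from Theorem 2. Since $J$ increases with $M$, we have $\rho_n\ge1$. The $\kappa_\bullet$ are invariant under rescaling of $R$. If $Ee^{-tR^2}=\exp(-t^{\nu/2})$, then $ER^{-q}=\Gamma(1+q/\nu)/\Gamma(1+q/2)$. Taking $q=1$ and $q=\nu$ gives the formula for $\kappa_{SS}$.

Put $f=\phi_{SR}/E\phi_{SR}$ and $h=\phi_{SS}/E\phi_{SS}$. Both have mean one, and $f/h$ is strictly increasing. So $h-f$ changes sign once, from positive to negative, at some $r_0$. Since $f$ is strictly decreasing and $\nu>1$, convexity gives

$$
Eh^\nu-Ef^\nu\ge\nu E\{f^{\nu-1}(h-f)\}=\nu E\big[\{f^{\nu-1}-f(r_0)^{\nu-1}\}(h-f)\big]>0.
$$

Jensen's inequality gives $Ef^\nu>1$. As $\kappa_{SS}=(Eh^\nu)^{-2/\nu}$ and $\kappa_{SR}=(Ef^\nu)^{-2/\nu}$, we obtain $\kappa_{SS}<\kappa_{SR}<1$.

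(c) Let $M$ be $b_p$ or $b_{np}$, and put $x=x(M)$ and $K=(M^2/x)^\nu$. By Lemma 3(a), $K\to\infty$ and

$$
1/N=J(x,M)\sim c^2x^{-\nu}\log K\sim\bar F(M)^2K\log K.
$$

Thus $\log K\sim-\log\{N\bar F(M)^2\}$. It follows that $x_1^\nu\sim Nc^2\log(p/n^2)$ and $x_0^\nu\sim Nc^2\log p$.

(d) Passing to subsequences, assume $\log n/\log p\to\gamma<1/2$. Put $x=x_1$. On $[x/b_p,b_p]$ we have $g(t)=x^{-\nu+o(1)}$ uniformly, and the logarithmic length of this interval lies between $1$ and $\log x$. Hence $\nu\log x\sim\log N\sim(1+2\gamma)\log p$.

Also $\nu\log b_p\sim\log p$ and $\nu\log b_{np}\sim(1+\gamma)\log p$. For $b_p\le t\le b_{np}$, the ratio $v=\log t/\log x$ therefore lies in $[1/2+\eta,1+o(1)]$ for some $\eta>0$. On this range, for some $\eta'>0$,

$$
g(t)\le Cx^{-\nu}\exp\Big[\big\{\sqrt v+\sqrt{(1-v)_+}\big\}\sqrt{\log x}\Big]\le Cg(\sqrt x)\exp(-\eta'\sqrt{\log x}).
$$

By (7), $g(\sqrt x)=o(1/N)$. Since $g(t)=g(x/t)$,

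$$
J(x,b_{np})-J(x,b_p)=2\nu\int_{b_p}^{b_{np}}g(t)\frac{dt}t=o(1/N).
$$

Thus $NJ(x_1,b_{np})\to1$. But $NJ(yx_0,b_{np})\to y^{-\nu}$ for every $y>0$, and $J$ is monotone in its first argument. Hence $x_1\sim x_0$. $\square$

### 5.6. Proof of Theorem 5

For a positive random variable $S$, let $\tilde e_\bullet(S,d)$ be the expression in (1) with $R^2=S$, where we also allow $d=0$. Primes denote independent copies.

Let $\Pi_\lambda$ be a Poisson variable of mean $\lambda$, divided by $\lambda$. For $j\ge1$ we have $j^{-2}\le6/\{(j+1)(j+2)\}$. Hence

$$
E\{\Pi_\lambda^{-2}I(\Pi_\lambda>0)\}\le6. \tag{12}
$$

We first make SR much worse than the other two tests. Let $S_0=q^4+\Pi_\ell$, where $q=e^{-\ell}=P(\Pi_\ell=0)$, and let $\ell\to\infty$. Then $\tilde e_{CQ}(S_0,0)=(2ES_0)^{-1/2}\ge1/2$. By (12),

$$
\tilde e_{SS}(S_0,0)=\frac{(ES_0^{-1/2})^2}{(2ES_0^{-1})^{1/2}}\ge\frac{q^{-2}}{\{2(q^{-3}+\sqrt6)\}^{1/2}}\to\infty.
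$$

For $\phi=\phi_{SR}$ we have

$$
E\phi=E(S_0+S_0')^{-1/2}\le q^2(2q^4)^{-1/2}+2\cdot6^{1/4}=O(1),
$$

$$
E\phi^2\ge q\{q(2q^4)^{-1/2}\}^2=\frac1{2q},\qquad E(S_0\phi^2)\ge\Big(E\frac{S_0}{S_0+S_0'}\Big)^2=\frac14.
$$

Thus $\tilde e_{SR}(S_0,0)=O(\sqrt q)$. Given a target pair in $(0,\infty)^2$, fix $\ell$ so large that $\tilde e_{SS}/\tilde e_{SR}$ and $\tilde e_{CQ}/\tilde e_{SR}$, evaluated at $(S_0,0)$, exceed their targets.

We now lower the efficiencies of SS and CQ separately. Fix $y,z>0$, and put

$$
S=d+q^4\Pi_\lambda+\Pi_\ell+z\Pi_{1/\lambda},\qquad d=qe^{-\lambda}/y,
$$

with independent summands. This is the variable $R^2$ of a model (C5). As $\lambda\to\infty$, we have $S\to S_0$ in probability and $ES\to ES_0+z$.

Let $\Omega$ be the event that all three Poisson variables vanish. Then $E\{S^{-1}I(\Omega)\}=ye^{-1/\lambda}\to y$, while $S^{-1}I(\Omega^c)$ is bounded in $L^2$ by (12). Consequently

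$$
ES^{-1}\to ES_0^{-1}+y,\qquad ES^{-1/2}\to ES_0^{-1/2}.
$$

For SR, the moments $E\phi$, $E\phi^2$ and $E(S\phi^2)$ are the expectations of

$$
(S+S')^{-1/2},\qquad \{(S+S')(S+S'')\}^{-1/2},\qquad S\{(S+S')(S+S'')\}^{-1/2}.
$$

These are bounded by $S^{-1/2}$, $(S'S'')^{-1/2}$ and $1$, respectively, so they are bounded in $L^2$. The three moments therefore converge to their values at $S_0$. Since $d\to0$,

$$
\tilde e_{SR}(S,d)\to\tilde e_{SR}(S_0,0),\qquad \tilde e_{SS}(S,d)\to\frac{(ES_0^{-1/2})^2}{\{2(ES_0^{-1}+y)\}^{1/2}},\qquad \tilde e_{CQ}(S,d)\to\{2(ES_0+z)\}^{-1/2}.
$$

As $y$ and $z$ increase, the last two limits decrease continuously from their values at $(S_0,0)$ to zero. We can therefore choose $y$ and $z$ so that the two limiting ratios equal their targets. $\square$
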